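# Oracle risk of the adaptive normal-hypergeometric-inverted-beta priors for large sparse signals in fixed dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of a $p$-variate normal mean under the adaptive normal-hypergeometric-inverted-beta (ANHIB) prior of Yu, Xu and Cao, with one observation per coordinate and unknown variance. The dimension is fixed, and the hyper-parameters satisfy an inequality that the default choice meets. Suppose there are $s$ signals, $1\le s\le p-2$. Let $\omega$ be the smallest signal-to-noise ratio and $\Lambda$ the sum of the logarithms of the squared ratios. We prove that the posterior mean converges in mean square to the oracle that knows the support if $\omega^{p-s-1}/\Lambda^{s-1}\to\infty$, and that this condition on $\omega$ and $\Lambda$ is sharp. The horseshoe estimator with a half-Cauchy global scale never has this property. For $s\le p-3$ and signals growing at polynomially related rates, the standardized risk is $s+K/\Lambda+o(1/\Lambda)$ with an explicit $K$. We also find the order of the worst-case risk and, for known variance, a two-sided expansion of the Kullback–Leibler risk.

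**KEYWORDS** Sparsity; global-local shrinkage; oracle risk; super-efficiency; tail robustness

**MATHEMATICS SUBJECT CLASSIFICATION** 62F15; 62C10

## 1. Introduction

An estimator of a sparse vector should remove the noise from the zero coordinates and leave the large coordinates alone. We consider the model

$$X\mid\theta,\sigma\sim N(\theta,\sigma^2I_p),\tag{1}$$

with $\theta$ and $\sigma$ unknown, under squared error loss. Let $S$ be the support of $\theta$ and $s=|S|$. An oracle that knows $S$ can use $\hat\theta^{\rm or}_i=X_i1(i\in S)$, whose risk is $s\sigma^2$. In high dimensions this benchmark can be reached without knowing $S$ once the signals are strong enough [1].

Bayesian approaches use spike-and-slab priors [2] or continuous priors with a peak at zero and heavy tails, such as the horseshoe [3] and horseshoe+ [4]. Womack and Yang [5] obtained logarithmic tails by mixing over a local shape parameter. Hamura, Irie and Sugasawa [6] constructed log-adjusted priors and expanded the posterior mean squared error at one large observation, with known variance and fixed global scale. The closest work on oracle risk is by Wakayama [7], who treats orthogonal regression with unknown variance as $p\to\infty$ and $s/p\to0$ polynomially. There the horseshoe with a half-Cauchy scale misses the oracle risk, and a hyper-prior penalty depending on $p$ repairs this.

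Yu, Xu and Cao [8] introduced the ANHIB prior, whose shape parameters are shared by all coordinates and learned from the data. They proved two properties of its Bayes estimator, both for a single coordinate with known variance. The Kullback–Leibler risk at zero is at most $\delta_0n^{-1}\log n+O(n^{-1})$ for every $\delta_0\in(0,1/2)$, and the shrinkage of a large observation tends to zero. These results leave open what happens in model (1), where the coordinates interact through the shape parameters, the global scale and $\sigma$.

Our main result, Theorem 3.2, shows that this interaction makes the two properties hold together. For fixed $p$ and $1\le s\le p-2$, the large signals drive the estimates of the zero coordinates to zero, and the total risk tends to that of the oracle. We give the sharp condition on the signal sizes and, under slightly stronger conditions, the exact second-order term. No replicates or dimension-dependent tuning are needed. We know of no earlier fixed-dimension result of this kind for a continuous global-local prior. It neither implies nor follows from the high-dimensional results of [7].

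Two earlier ideas are related to the mechanism. Desgagné [9] showed that logarithmic tails protect an unknown scale from outliers. Som, Hans and MacEachern [10] showed that a shared $g$-prior scale lets one large coefficient mask smaller ones. The ANHIB prior also masks signals, but only at sizes polylogarithmic in the largest one.

Section 2 recalls the prior and describes its $p$-dimensional marginal density. Section 3 gives the risk results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. The adaptive normal-hypergeometric-inverted-beta priors

### 2.1. Construction of the priors

Under the ANHIB prior [8], $\theta_i\mid\sigma,v_i\sim N(0,\sigma^2v_i)$ independently. Given $\eta=(a,b,t)$, the local variances are independent with the hypergeometric inverted-beta density [11]

$$h_\eta(v)=Z^{-1}v^{b-1}(1+v)^{1-a-b}(v+t)^{-1},\qquad v>0,\tag{2}$$

where $Z=Z(\eta)$ is the normalizing constant. Independently, $M=a+b\sim{\rm Gamma}(a_0,b_0)$ with rate $b_0$, $a/M\sim{\rm Beta}(\alpha_0,\beta_0)$, $\tau=\sqrt t\sim C^+(0,1)$, and $\sigma$ has prior $d\sigma/\sigma$. Thus

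$$\pi(a,b)=c_\pi a^{\alpha_0-1}b^{\beta_0-1}(a+b)^{a_0-\alpha_0-\beta_0}e^{-b_0(a+b)}.$$

With $\kappa_i=1/(1+v_i)$, the Bayes estimator is $\hat\theta_i=x_i\{1-E(\kappa_i\mid x)\}$. Throughout the paper $p$ is fixed and

$$a_0>\max(\alpha_0,\beta_0)+1/2.\tag{3}$$

The default $(a_0,b_0,\alpha_0,\beta_0)=(20,20,1,1)$ of [8] satisfies (3). The positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they and the constants in $\asymp$ depend only on $p$ and these four hyper-parameters.

### 2.2. Marginal density and shrinkage profile

For $J\subset[p]=\{1,\dots,p\}$ write $j=|J|$, and let $A_J$ be the event that $v_i>1$ exactly for $i\in J$. For a function $\varphi$ of $(v_1,\dots,v_p)$ define the prior expectation

$$m_J[\varphi](z)=E\Big[\varphi\,1_{A_J}\prod_{i=1}^pN(z_i;0,1+v_i)\Big],\qquad m_J=m_J[1].$$

The marginal density of $X/\sigma$ is $\sum_Jm_J$. Put $\gamma=\alpha_0+1/2$ and $\nu=a_0-\gamma>0$. For $\ell\ge3$ let

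$$f_j(\ell)=\ell^{-j-\gamma}(\log\ell)^{-\nu}\quad(1\le j\le p-1),\qquad f_p(\ell)=\ell^{-p-\alpha_0},\qquad f_0=f_1.$$

Finally, let $\ell(z)=3+\log(1+\|z\|^2)$ and

$$B_J(z)=f_j(\ell(z))\prod_{i=1}^p(1+|z_i|)^{-1}\prod_{k\notin J}e^{-z_k^2/8}.$$

**Theorem 2.1:** *Under (3), the following hold.*

1. *For all $J$, $z$ and $i$,*
$$m_J(z)\le CB_J(z),\qquad B_J(z)\le Cm_J(z/2),\qquad m_J[\kappa_i](z)\le\frac{CB_J(z)}{1+z_i^2}.$$
2. *If $1\le j\le p-2$ and $k\notin J$, then $m_J[1-\kappa_k](z)\le C\ell(z)^{-3/4}B_J(z)$.*
3. *If $1\le j\le p-2$, $z_{J^c}$ stays bounded and $\min_{i\in J}|z_i|\to\infty$, then*
$$m_J(z)\sim c_j\,f_j\Big(\sum_{i\in J}\log z_i^2\Big)\prod_{i\in J}|z_i|^{-1}\prod_{k\notin J}\phi(z_k).$$
*Here $\phi$ is the standard normal density and*
$$c_j=2^\nu\Gamma(\nu)\frac{c_\pi}{\pi}\,{\rm Beta}(j+\tfrac12,p-j-\tfrac12)\,\Gamma(j+\gamma).$$

**Proof:** Given in Section A.1. ■

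**Remark:** In part (3) the remaining coordinates have the pure noise density $\phi$, as they would under a point mass at zero. For $p=1$ and known $\sigma=1$, part (1) gives $|x-\hat\theta|\le C/(1+|x|)$, which recovers Theorem 3.4 of [8] under (3).

## 3. Theoretical properties of the Bayes estimator

### 3.1. Kullback–Leibler risk and super-efficiency

In this subsection $\sigma=1$ is known and we observe $n$ independent copies of $X$. Let $R_n(\theta)$ be the average expected Kullback–Leibler loss of the Bayes predictive densities based on $0,\dots,n-1$ observations. Then $nR_n(\theta)$ is the divergence between the true and marginal laws of the sample [12].

**Theorem 3.1:** *Assume (3), and fix $\theta$ with $s\le p-1$ nonzero coordinates. As $n\to\infty$,*

$$nR_n(\theta)=\begin{cases}\beta_0\log\log n+O(1),&s=0,\\[2pt] \dfrac s2\log n+\Big(\beta_0+\dfrac{s+1}2\Big)\log\log n+O(\log\log\log n),&s\ge1.\end{cases}$$

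*The remainders may depend on $\theta$.*

**Proof:** Given in Section A.2. ■

**Remark:** The bounds stated at the origin in [5,8] are arbitrarily small multiples of $\log n$. An upper bound of order $\log\log n$ in one dimension also follows easily for the log-Cauchy prior of [5]. Theorem 3.1 is two-sided and identifies the coefficient in every dimension. The zero coordinates share a single cost that does not grow with their number at this order.

### 3.2. Oracle risk for large signals

We return to model (1) with unknown $\sigma$. Define

$$\mathcal R=\sigma^{-2}E\|\hat\theta-\theta\|^2,\qquad\Delta=\sigma^{-2}E\|\hat\theta-\hat\theta^{\rm or}\|^2,$$

so that $|\sqrt{\mathcal R}-\sqrt s|\le\sqrt\Delta\le\sqrt{\mathcal R}+\sqrt s$. Let

$$d=p-s,\qquad\omega=\min_{i\in S}|\theta_i|/\sigma,\qquad\Lambda=\sum_{i\in S}\log(\theta_i^2/\sigma^2).$$

**Theorem 3.2:** *Assume (3), $1\le s\le p-2$ and $\omega\ge4$.*

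1. *We have*
$$\Delta\le C\big\{\Lambda^{-1/4}+\omega^{-1}+(\Lambda^{s-1}/\omega^{d-1})^2\big\}.$$
*Hence $\Delta\to0$ and $\mathcal R\to s$ whenever*
$$\omega^{d-1}/\Lambda^{s-1}\to\infty.\tag{4}$$
2. *If $s\ge2$ and $\theta=\sigma(\Omega,\omega,\dots,\omega,0,\dots,0)$ with $\Omega\ge\omega$, then*
$$\Delta\ge c\min(\omega,\Lambda^{s-1}/\omega^{d-1})^2.$$
*For these vectors (4) is therefore necessary for $\Delta\to0$, and $\mathcal R\to\infty$ if $\omega\to\infty$ while $\omega^{d-1}/\Lambda^{s-1}\to0$.*
3. *If $d\ge3$, $\omega/\Lambda^2\to\infty$ and $\omega^{d-1}/\Lambda^s\to\infty$, then*
$$\mathcal R=s+\frac K\Lambda+o\Big(\frac1\Lambda\Big),\qquad K=\frac{d^2(2s+1)(2s+2\alpha_0+1)}{(d-1)(2d-3)}.$$
*The zero coordinates contribute $(K+o(1))/\Lambda$.*

**Proof:** Given in Section A.3. ■

The growth conditions in parts (1) and (3) hold whenever $\omega\to\infty$ and the largest signal-to-noise ratio is at most a fixed power of $\omega$. The next result shows that the conclusion fails for the horseshoe, and also when only one coordinate is zero.

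**Proposition 3.3:**

1. *Under the horseshoe prior, that is, (2) with $a=b=1/2$ and the same priors on $\tau$ and $\sigma$, we have $|\hat\theta_k|\ge c|x_k|$ for every $k$ and almost every $x$. Hence $\Delta\ge c$ whenever $s<p$.*
2. *Under the ANHIB prior with (3), if $p\ge2$ and $\theta=\sigma(\omega,\dots,\omega,0)$, then $\liminf_{\omega\to\infty}\Delta\ge1/4$.*

**Proof:** Given in Section A.4. ■

### 3.3. Worst-case risk

Let $\Theta(s,\Omega)$ be the set of $(\theta,\sigma)$ such that $\theta$ has at most $s$ nonzero coordinates and $\|\theta\|_\infty\le\Omega\sigma$.

**Theorem 3.4:** *Let $1\le s\le p-2$ and $d=p-s$.*

1. *Under (3), as $\Omega\to\infty$, the ANHIB estimator satisfies*
$$\sup_{\Theta(s,\Omega)}\mathcal R\asymp(\log\Omega)^{2(s-1)/d}.$$
2. *Let $\theta$ have $s$ nonzero coordinates and $\theta_k=0$. Let $\tilde\theta$ be any estimator with $E\tilde\theta_k^2\le\delta$ at $(\theta,1)$, where $0<\delta\le c$. Then its standardized risk is at least $c\delta^{-2/(d-1)}$ at some $(\theta',\sigma')$ for which $\theta'$ has at most $s+1$ nonzero coordinates, $\|\theta'-\theta\|_\infty\le2$ and $\sigma'\asymp\delta^{1/(d-1)}$.*

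**Proof:** Given in Section A.5. ■

**Remark:** Let $p\ge4$. By Theorem 3.2(3), the ANHIB estimator has risk of order $1/\log\Omega$ on the zero coordinates of $(\Omega,0,\dots,0)$. By part (2), every estimator that does as well there has maximum risk at least $c(\log\Omega)^{2/(p-2)}$ over $\Theta(2,\Omega^2)$. Part (1) attains this order, so for two signals the trade-off is optimal in order among all estimators. The change of measure behind part (2) follows the idea of constrained risk inequalities [13].

## 4. Discussion

Under the ANHIB prior, tail robustness and noise suppression are linked. Large signals force the shared tail parameter $a$ towards zero. The posterior then accommodates the small observations by concentrating their local variances at zero. With at least two zero coordinates and under (4), this yields the oracle risk. It is qualitatively consistent with the advantage over the horseshoe that [8] reports for large signals.

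The excess risk decreases only logarithmically, and our constants are not uniform in $p$. The results therefore do not quantify those simulations or cover $p\to\infty$. We also do not claim that the trade-off in Section 3.3 is optimal for more than two signals.

## References

[1] Ndaoud M. Interplay of minimax estimation and minimax support recovery under sparsity. In: Algorithmic Learning Theory; 2019.

[2] Mitchell TJ, Beauchamp JJ. Bayesian variable selection in linear regression. J Amer Statist Assoc. 1988;83:1023–1032.

[3] Carvalho CM, Polson NG, Scott JG. The horseshoe estimator for sparse signals. Biometrika. 2010;97:465–480.

[4] Bhadra A, Datta J, Polson NG, Willard B. The horseshoe+ estimator of ultra-sparse signals. Bayesian Anal. 2017;12:1105–1131.

[5] Womack A, Yang Z. Heavy tailed horseshoe priors. arXiv:1903.00928; 2019.

[6] Hamura Y, Irie K, Sugasawa S. Shrinkage with robustness: log-adjusted priors for sparse signals. arXiv:2001.08465; 2020.

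[7] Wakayama T. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493; 2026.

[8] Yu H, Xu X, Cao D. The adaptive normal-hypergeometric-inverted-beta priors for sparse signals. J Stat Comput Simul. 2021;91:396–419.

[9] Desgagné A. Robustness to outliers in location–scale parameter model using log-regularly varying distributions. Ann Statist. 2015;43:1568–1595.

[10] Som A, Hans CM, MacEachern SN. Block hyper-g priors in Bayesian regression. arXiv:1406.6419; 2014.

[11] Polson NG, Scott JG. On the half-Cauchy prior for a global scale parameter. Bayesian Anal. 2012;7:887–902.

[12] Clarke BS, Barron AR. Information-theoretic asymptotics of Bayes methods. IEEE Trans Inf Theory. 1990;36:453–471.

[13] Brown LD, Low MG. A constrained risk inequality with applications to nonparametric functional estimation. Ann Statist. 1996;24:2524–2535.

## Appendix. Proofs of the main theorems

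We use $f_{j+1}\le Cf_j$ without comment. Each function $f(\ell)$ among $f_j(\ell)$, $\ell^{-3/4}f_j(\ell)$ and $\ell^{-3/4}$ is decreasing on $[3,\infty)$ and satisfies

$$f(2\ell)\asymp f(\ell),\qquad f(\ell')\le f(\ell)(1+|\ell-\ell'|)^C.\tag{A1}$$

### A.1 Proof of Theorem 2.1

Given $\eta$, the variable $y=\log v$ has density

$$g(y)=Z^{-1}e^{-ay}\chi(y),\qquad\chi(y)=\Big(\frac v{1+v}\Big)^M\frac{1+v}{v+t}.$$

Let $q=P_\eta(v\le1)$ and $q^*=E_\eta[v1(v\le1)]$. For $y\in[0,\infty)^j$ put

$$\ell=3+\sum_iy_i,\qquad F_j(y)=E\Big[q^{p-j}\prod_{i=1}^jg(y_i)\Big].$$

Define $F_j^*$ by replacing one factor $q$ with $q^*$.

**Lemma A.1:** *Uniformly in $y$, we have $F_j\asymp f_j(\ell)$ for $1\le j\le p$, and $F_j^*\le C\ell^{-3/4}f_j(\ell)$ for $1\le j\le p-2$. If $1\le j\le p-1$ and $\min_iy_i\to\infty$, then $F_j\sim c_jf_j(\ell)$.*

**Proof:** *Step 1: localization.* Differentiation gives $|(\log g)'|\le M+1$, so the density $g$ is at most $(M+1)/2$. It also gives $(\log g)'\le-a+(M+t)e^{-y}$. Hence, with $y_0=\log(1+M+t)$,

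$$g(y)\le2(M+1)\min\{1,e^{-a(y-y_0)}\}.\tag{A2}$$

For bounded $\ell$, the upper bounds follow from (A2), and the lower bounds follow by restricting $\eta$ to a compact set. So let $\ell$ be large, and put

$$L=(\log\ell)^2,\qquad G=\{a\le L/\ell,\ b\le L,\ |\log t|\le L\}.$$

Call a quantity negligible if it is $O(\ell^{-k})$ for every $k$. The event $\{M>L\}\cup\{|\log t|>L\}$ has negligible probability. By (A2) and the Cauchy–Schwarz inequality, its contribution to $F_j$ and $F_j^*$ is negligible. Outside this event, $\max_iy_i-y_0\ge\ell/(2p)$. If also $a>L/\ell$, then (A2) gives $\prod_ig(y_i)\le CL^pe^{-L/(2p)}$, which is negligible. We may therefore restrict $\eta$ to $G$.

*Step 2: estimates on $G$.* Split $Z=Z_0+Z_1$ into the integrals over $v\le1$ and $v>1$. We have $\chi(y)\le2$ for $y\ge0$, and $\chi(y)\to1$ uniformly for $y\ge2L$. Since $aL\to0$, it follows that $aZ_1\to1$ uniformly on $G$. Consequently

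$$Z^{-1}\le2a,\qquad g(y)\le4ae^{-ay}\ \ (y\ge0),\qquad q^*\le4a\log(1+1/t)\le CaL.\tag{A3}$$

With $b'=\min(b,1/4)$, we also have

$$Z_0\le2\int_0^\infty\frac{v^{b'-1}}{v+t}\,dv=\frac{2\pi t^{b'-1}}{\sin\pi b'},\qquad\text{so}\qquad q\le\min\{1,Cat^{b'-1}/b'\}.\tag{A4}$$

*Step 3: upper bounds.* For $a\le1$, the marginal density of $a$ is at most $Ca^{\alpha_0-1}$. With (A3), this gives $F_p\le Cf_p(\ell)$. The other upper bounds follow from (A3) once we show, for $1\le k\le p$, that

$$E[a^ke^{-a\ell}q;G]\le C\ell^{-k-\gamma}(\log\ell)^{-\nu}.\tag{A5}$$

For $F_j^*$ we take $k=j+1$ and use $L/\ell\le C\ell^{-3/4}$.

The region $b<a$ contributes $O(\ell^{-k-a_0})$ to (A5), because $\int_0^a\pi(a,b)\,db\le Ca^{a_0-1}$. In the region $b>1/4$, the average of (A4) over $\tau$ is at most $Ca^{2/3}$, so the contribution is $O(\ell^{-k-\alpha_0-2/3})$. Both are of smaller order than the right side of (A5).

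In the remaining region $a\le b\le1/4$, substitute

$$a=u/\ell,\qquad b=\beta/\log\ell,\qquad\tau=\xi\sqrt{a/b}.$$

The prior measure is bounded by a constant times

$$\frac{2c_\pi}\pi\,\ell^{-\gamma}(\log\ell)^{-\nu}\,u^{\gamma-1}\beta^{\nu-1}\,du\,d\beta\,d\xi,\tag{A6}$$

and is asymptotic to (A6) at each fixed $(u,\beta,\xi)$. Since $a\le\ell^{-1/2}$ on $G$, we have $at^{b-1}/b=\xi^{2b-2}(a/b)^b\le C\xi^{2b-2}e^{-\beta/2}$. Therefore

$$q\le\min\{1,Ce^{-\beta/2}(\xi^{-2}+\xi^{-3/2})\}.$$

The integral of this bound over $\xi$ is $O(e^{-\beta/4})$. This proves (A5) and supplies an integrable dominating function for the next step.

*Step 4: limits and lower bounds.* Fix $(u,\beta,\xi)$. Then $t\to0$ and $t^b\to e^{-\beta}$. Substituting $v=tv'$ gives $Z_0=t^{b-1}\{1/b+O(1)\}$. Hence $Z_0/Z_1\to e^{-\beta}\xi^{-2}$, and

$$1-q\to w:=\frac{\xi^2}{\xi^2+e^{-\beta}},\qquad g(y_i)\sim aw\,e^{-ay_i}(1+e^{-y_i})$$

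uniformly in $y_i\ge0$. If $j\le p-1$ and $\min_iy_i\to\infty$, dominated convergence yields

$$\frac{F_j}{f_j(\ell)}\to\frac{2c_\pi}\pi\iiint u^{j+\gamma-1}e^{-u}\beta^{\nu-1}w^j(1-w)^{p-j}\,du\,d\beta\,d\xi.$$

The limit equals $c_j$, because $d\xi=\frac12e^{-\beta/2}w^{-1/2}(1-w)^{-3/2}dw$. If only $\ell\to\infty$, Fatou's lemma gives $\liminf F_j/f_j(\ell)\ge c_j$.

For $j=p$, restrict to $a\ell,b,t\in[1,2]$. This set has probability at least $c\ell^{-\alpha_0}$, and on it $g(y_i)\ge c/\ell$. Thus $F_p\ge cf_p(\ell)$. ■

We now prove the theorem. For $v\le1$,

$$ce^{-z^2/2}\le N(z;0,1+v)\le e^{-z^2/4}.$$

For $v>1$, write $\log v=\log(1+z^2)+u$. Then

$$N(z;0,1+v)\le\frac{C\psi(u)}{1+|z|},\qquad\kappa\le\frac{e^{-u}}{1+z^2},\qquad\psi(u)=\exp(-u/2-e^{-u}/4).\tag{A7}$$

Both $\psi(u)$ and $e^{-u}\psi(u)$ have finite moments of all orders. Since $3+\sum_{i=1}^p\log(1+z_i^2)\ge\ell(z)$, inequality (A1) gives

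$$f_j\Big(3+\sum_{i\in J}y_i\Big)\le f_j(\ell(z))\Big\{1+\sum_{i\in J}|u_i|+\sum_{k\notin J}\log(1+z_k^2)\Big\}^C.$$

Apply Lemma A.1 and integrate over the $u_i$. For $k\notin J$, all powers of $z_k$ are absorbed by the spare factor $e^{-z_k^2/8}$. This proves the two upper bounds in part (1). The same calculation with $F_j^*$ and $1-\kappa_k\le v_k$ proves part (2).

Restricting each $u_i$ to $[0,1]$ gives

$$m_J(z)\ge cf_j(\ell(z))\prod_{i\in J}(1+|z_i|)^{-1}\prod_{k\notin J}e^{-z_k^2/2},$$

and replacing $z$ by $z/2$ completes part (1). When $J$ is empty, these bounds follow directly from $P(A_\emptyset)>0$.

For part (3), use $|N(z_k;0,1+v_k)-\phi(z_k)|\le Cv_k$ on $v_k\le1$. By the bound on $F_j^*$, replacing these densities by $\phi(z_k)$ causes a relative error $O(\ell(z)^{-3/4})$. For $i\in J$ and fixed $u_i$,

$$|z_i|N(z_i;0,1+v_i)\to(2\pi)^{-1/2}\exp(-u_i/2-e^{-u_i}/2),$$

and this limit integrates to one. Lemma A.1 and dominated convergence finish the proof. ■

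### A.2 Proof of Theorem 3.1

Constants here may depend on $\theta$. Let $\Pi$ be the prior and $\Psi(n)=\int e^{-n\|\theta-\vartheta\|^2/2}\,\Pi(d\vartheta)$. With $\epsilon\sim N(0,I_p)$, sufficiency gives

$$nR_n=-\frac p2-E\log\int e^{-\|\epsilon+\sqrt n(\theta-\vartheta)\|^2/2}\,\Pi(d\vartheta).$$

Apply Jensen's inequality first over $\epsilon$, and then under the prior tilted by $e^{-n\|\theta-\vartheta\|^2/2}$. This gives the standard bounds

$$-\log\Psi(n/2)-p/2\le nR_n\le-\log\Psi(n).$$

The reciprocals of the local variances have density (2) with parameters $(b,a,1/t)$, and $1/\tau$ is half-Cauchy. They therefore follow the same hierarchy with $\alpha_0$ and $\beta_0$ exchanged. In this proof $v_i$ denotes the reciprocal and $(a,b,t)$ its parameters. By (3), Section A.1 applies with $\beta_0$ in place of $\alpha_0$. Writing $\varsigma_i=1/v_i+1/n$ and $\ell=\log n$, we have

$$\Psi(n)=E\prod_{i=1}^p(n\varsigma_i)^{-1/2}e^{-\theta_i^2/(2\varsigma_i)}.$$

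A factor with $\theta_i=0$ lies between $2^{-1/2}1(v_i\ge n)$ and $n^{-1/4}+1(v_i>\sqrt n)$.

Suppose $s=0$. Integrating $F_p$ over $[\ell,2\ell]^p$ gives $\Psi(n)\ge c\ell^{-\beta_0}$. Lemma A.1 in dimension one gives $P(v_1>\sqrt n)\le C\ell^{-\beta_0}$. Hence $\Psi(n)\asymp\ell^{-\beta_0}$.

Suppose $1\le s\le p-1$. Each signal factor is at most

$$Cn^{-1/2}\{\sqrt v\,1(v\le1)+v^{-1}1(v>1)+n^{-1}\}.$$

There is at least one zero coordinate. Integrating (A2) over $y>\ell/2$ shows, as in Step 1, that $P(v_k>\sqrt n,\ \eta\notin G)$ is negligible. So $G^c$ contributes a negligible amount to $n^{s/2}\Psi(n)$.

On $G$, (A3) gives $E_\eta[v^{-1}1(v>1)]\le4a$, and $h_\eta(v)\le4a/\{v(v+t)\}$ for $v\le1$. Integrating this bound directly, or after splitting at $v=a$, gives

$$E_\eta[\sqrt v\,1(v\le1)]\le C\min(a/\tau,\sqrt a).$$

With $\bar a=L/\ell$, the contribution of $G$ to $n^{s/2}\Psi(n)$ is thus at most

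$$C\,P(a\le\bar a)\,E\{\bar a+\min(\bar a/\tau,\sqrt{\bar a})\}^s\le C\bar a^{\beta_0+(s+1)/2}\log(1/\bar a).$$

For the lower bound, restrict to $u,\beta,\xi\in[1,2]$ in Step 3. This set has probability at least $\ell^{-\beta_0-1/2}(\log\ell)^{-C}$. On it $Z\asymp\ell$, $P_\eta(v\ge n)\ge c$ and $P_\eta(t\le v\le2t)\ge cb$. When $t\le v\le2t$, a signal factor is at least $cn^{-1/2}\tau\ge c(n\ell)^{-1/2}$. Therefore

$$(\log\ell)^{-C}\le n^{s/2}\ell^{\beta_0+(s+1)/2}\Psi(n)\le(\log\ell)^C$$

for large $n$, which proves the theorem. ■

### A.3 Proof of Theorem 3.2

*Posterior weights.* Suppose all $x_i\ne0$, as holds almost surely. The posterior probability of $A_J$ is $P_J=D_J/D$, where

$$D_J=\int_0^\infty\sigma^{-p}m_J(x/\sigma)\frac{d\sigma}\sigma,\qquad D=\sum_JD_J.$$

Put $r_J=\|x_{J^c}\|$ and

$$H_J(\sigma)=\sigma^{-p}B_J(x/\sigma)=f_j(\ell(x/\sigma))\,e^{-r_J^2/(8\sigma^2)}\prod_{i=1}^p(\sigma+|x_i|)^{-1}.$$

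Theorem 2.1(1) and a change of scale give $D_J\asymp\int H_J\,d\sigma/\sigma$. For $J\ne[p]$ we claim that

$$D_J\asymp r_J^{-(p-j)}f_j(\ell(x/r_J))\prod_{i\in J}(r_J+|x_i|)^{-1},\tag{A8}$$

$$H_J(r_J\rho)\le CD_J\,\rho^{-(p-j)}e^{-1/(9\rho^2)}(1+|\log\rho|)^C.\tag{A9}$$

The range $\sigma\in[r_J,2r_J]$ gives the lower bound in (A8). For the upper bounds at $\sigma=r_J\rho$, use $(\sigma+|x_k|)^{-1}\le\sigma^{-1}$ for $k\notin J$, and $(\sigma+|x_i|)^{-1}\le\max(1,\rho^{-1})(r_J+|x_i|)^{-1}$ for $i\in J$. Then apply (A1) with $|\ell(x/\sigma)-\ell(x/r_J)|\le2|\log\rho|$. This proves (A9) with the right side of (A8) in place of $D_J$, and integration proves (A8).

For $J=[p]$, with $x_*=\min_i|x_i|$,

$$D_{[p]}\asymp\ell(x/x_*)^{1-p-\alpha_0}\prod_{i=1}^p|x_i|^{-1}.\tag{A10}$$

Indeed, for $\sigma\le x_*$ we have $\ell(x/\sigma)\asymp\ell(x/x_*)+\log(x_*/\sigma)$, and this range gives the stated order. For $\sigma>x_*$ there is an extra factor $x_*/\sigma$, so by (A1) that range contributes at most $Cf_p(\ell(x/x_*))\prod_i|x_i|^{-1}$. In particular, the posterior is proper.

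Finally, let $1\le j\le p-2$ and $\min_{i\in J}|x_i|/r_J\to\infty$. Theorem 2.1(3), with domination from (A9), gives

$$D_J\sim c_jf_j\Big(\sum_{i\in J}\log\frac{x_i^2}{r_J^2}\Big)\frac{\Gamma((p-j)/2)}{2(\sqrt\pi\,r_J)^{p-j}}\prod_{i\in J}|x_i|^{-1}.\tag{A11}$$

**Lemma A.2:** *Let $S$ be any set of size $s$, where $1\le s\le p-2$. Put $d=p-s$, $r=r_S$, $\ell_0=\ell(x/r)$ and $\mu=\max(1,\min_{i\in S}|x_i|/r)$. For $i\in S$,*

$$|x_i-\hat\theta_i|\le Cr\big\{\mu^{-1/2}+\min(\ell_0^{(s-1)/d},\ \ell_0^{s-1}\mu^{1-d})\big\}.$$

**Proof:** By Theorem 2.1(1),

$$|x_i-\hat\theta_i|\le\frac CD\sum_J\int\min(\sigma,\sigma^2/|x_i|)\,H_J(\sigma)\frac{d\sigma}\sigma.$$

The measures $D^{-1}H_J\,d\sigma/\sigma$ have bounded mass, so the range $\sigma\le r$ contributes at most $Cr/\mu$. For $\sigma=r\rho$ with $\rho\ge1$, the minimum is at most $r\min(\rho,\rho^{3/2}\mu^{-1/2})$. Also, $D\ge D_S$ and (A8) give

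$$\frac{H_J(\sigma)}D\le C\rho^{-d}e^{-r_J^2/(8\sigma^2)}\frac{f_j(\ell(x/\sigma))}{f_s(\ell_0)}.$$

If $J\supset S$, the last ratio is at most $C(1+\log\rho)^C$ by (A1). The same holds for any $J$ when $\log\rho>\ell_0/4$, because $1/f_s(\ell_0)\le\ell_0^C$. Since $d\ge2$, these cases contribute at most $Cr\mu^{-1/2}$.

In the remaining case, $J\not\supset S$ and $\log\rho\le\ell_0/4$. Then $r_J\ge\min_{i\in S}|x_i|$ and $\ell(x/\sigma)\ge\ell_0/2$. Using $f_j\le Cf_1$, we get

$$H_J(\sigma)/D\le C\ell_0^{s-1}\rho^{-d}e^{-\mu^2/(8\rho^2)}.$$

Integration against $r\rho\,d\rho/\rho$ gives $Cr\ell_0^{s-1}\mu^{1-d}$. Alternatively, split at $\rho_*=\ell_0^{(s-1)/d}$. The range below $\rho_*$ contributes at most $Cr\rho_*$ by the mass bound. The range above contributes at most $Cr\ell_0^{s-1}\rho_*^{1-d}=Cr\rho_*$. ■

*Proof of part (1).* The estimator is scale equivariant, so take the true $\sigma$ to be one and write $X=\theta+\epsilon$. Apply Lemma A.2 with $S$ the support, so that $r=\|\epsilon_{S^c}\|$. Considering the event $\mathcal E=\{\|\epsilon\|\le\omega/2\}$ and its complement separately shows that $\mu^{-1}\le2\|\epsilon\|/\omega$. Also

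$$\ell_0\le C\log(3+\|\theta\|)\,(1+\|\epsilon\|+|\log r|),\tag{A12}$$

and $\log(3+\|\theta\|)\asymp\Lambda$. Hence, for $i\in S$,

$$\{E(X_i-\hat\theta_i)^4\}^{1/4}\le C(\omega^{-1/2}+\Lambda^{s-1}\omega^{1-d}).\tag{A13}$$

Now let $k\notin S$, and write $\hat\theta_k=X_k\sum_JE[(1-\kappa_k)1_{A_J}\mid X]$. Since $|\hat\theta_k|\le|\epsilon_k|$, the event $\mathcal E^c$ contributes $O(\omega^{-2})$ to $E\hat\theta_k^2$. On $\mathcal E$ we have $|X_i|\ge\omega/2\ge r$ for $i\in S$, and $\ell_0\ge c\Lambda/(1+r)$. We use three bounds there.

First, $\kappa_i\ge1/2$ on $A_J$ when $i\notin J$. Thus

$$\sum_{J\not\supset S}P_J\le2\sum_{i\in S}E(\kappa_i\mid X)\le\frac4\omega\sum_{i\in S}|X_i-\hat\theta_i|.\tag{A14}$$

Second, if $S\subset J$, $k\notin J$ and $j\le p-2$, then Theorem 2.1(2), (A1) and (A9) give

$$E[(1-\kappa_k)1_{A_J}\mid X]\le C\ell(X/r_J)^{-3/4}\le C\ell_0^{-3/4}.\tag{A15}$$

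Third, let $T=\prod_{i\notin S}(r/|X_i|)$. Dividing (A8) or (A10) by the expression (A8) for $D_S$ gives, for $S\subsetneq J$,

$$P_J\le\begin{cases}C\ell_0^{-1}(r/r_J)^{d-1},&j=s+1,\\ C\ell_0^{s-j}\,T,&j\le p-1,\\ C\ell_0^{3/2-d}(\log\ell_0)^\nu\,T,&j=p.\end{cases}\tag{A16}$$

Here we used $r_J\le r$, $x_*\le r$, and $r_J\ge|X_i|$ for $i\notin J$. The first line also uses $r\le r_J+|X_i|$ for the single index $i\in J\setminus S$.

For $\lambda<1$, the variable $T^\lambda$ times any polynomial in $\|\epsilon\|$ is integrable. By (A16), $P_J\le CT\ell_0^{-1/3}$ for all $J\supsetneq S$. Since $P_J^2\le P_J^{3/4}$, it follows that $E[X_k^2P_J^2;\mathcal E]\le C\Lambda^{-1/4}$. Combining this with (A13), (A14) and the case $J=S$ of (A15) proves part (1).

*Proof of part (2).* Work on the event that $1\le|\epsilon_i|\le2$ for all $i$, whose probability is a positive constant. There (A8) and (A10) give

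$$D_{\{1\}}\ge c\,\Omega^{-1}\omega^{1-p}f_1(\Lambda),\qquad\sum_{J\supset S}D_J\le C\Omega^{-1}\omega^{1-s}f_s(\Lambda).$$

Hence $\sum_{J\not\supset S}P_J\ge c\min(1,\Lambda^{s-1}\omega^{-d})$. Inequality (A14) requires only $|X_i|\ge\omega/2$ for $i\in S$, which holds here. It yields

$$\sum_{i\in S}|X_i-\hat\theta_i|\ge c\min(\omega,\Lambda^{s-1}\omega^{1-d}),$$

and the claim follows.

*Proof of part (3).* The right side of (A13) is now $o(1/\Lambda)$, so the signals contribute $s+o(1/\Lambda)$ to $\mathcal R$.

Fix $k\notin S$, and put $J_k=S\cup\{k\}$ and $U=E[(1-\kappa_k)1_{A_{J_k}}\mid X]$. Since $d\ge3$, (A16) gives on $\mathcal E$

$$P_J\le CT\ell_0^{-4/3}\qquad(J\supset S,\ j\ge s+2).\tag{A17}$$

Using $P_J^2\le P_J^{7/8}$, we obtain $E[X_k^2P_J^2;\mathcal E]=O(\Lambda^{-7/6})$ for these sets. The sets $S$ and $S\cup\{k'\}$ with $k'\ne k$ are covered by (A15), and the sets $J\not\supset S$ by (A14). Therefore

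$$E(\hat\theta_k-X_kU1_{\mathcal E})^2=o(1/\Lambda).$$

To evaluate $\Lambda E[X_k^2U^2;\mathcal E]$, substitute $X_{J_k^c}=\Lambda^{-1/(d-1)}\zeta$ with $\zeta\in\mathbb R^{d-1}$. The Jacobian cancels the factor $\Lambda$. By the first line of (A16),

$$U^21_{\mathcal E}\le C(1+r)^{2d}\min(1,\|\zeta\|^{2-2d}).$$

The Gaussian densities absorb the power of $1+r$, and the last factor is integrable in $\zeta$. So dominated convergence applies.

Fix $\epsilon_S$, $X_k\ne0$ and $\zeta$ with nonzero entries. Then $r\to|X_k|$, $\ell_0\asymp\Lambda$ and $T\asymp\Lambda$. The following terms vanish in the limit:

- $P_J$ for $J\not\supset S$, by (A14) and Lemma A.2;
- $P_J$ for $J\supset S$ with $j\ge s+2$, by (A17);
- $P_{S\cup\{k'\}}$ for $k'\ne k$, by the first line of (A16), since $r_{S\cup\{k'\}}\ge|X_k|$.

Thus $P_S+P_{J_k}\to1$. Theorem 2.1(1), (A9) and $d-1\ge2$ also give $E[\kappa_k1_{A_{J_k}}\mid X]\le Cr_{J_k}/|X_k|\to0$.

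For both $S$ and $J_k$, the sum of logarithms in (A11) is $\Lambda+O(\log\Lambda)$. Hence

$$\frac{D_{J_k}}{D_S}\to\frac V{\|\zeta\|^{d-1}},\qquad V=\frac{c_{s+1}}{c_s}\,\frac{\sqrt\pi\,\Gamma((d-1)/2)}{\Gamma(d/2)}\,|X_k|^{d-1},$$

and $U\to V/(V+\|\zeta\|^{d-1})$. Polar coordinates give

$$(2\pi)^{-(d-1)/2}\int_{\mathbb R^{d-1}}\Big(\frac V{V+\|\zeta\|^{d-1}}\Big)^2d\zeta=\frac{2^{-(d-1)/2}\,V}{\Gamma((d+1)/2)}.$$

Since $E|X_k|^{d+1}=2^{(d+1)/2}\Gamma(d/2+1)/\sqrt\pi$, we conclude that

$$\Lambda E\hat\theta_k^2\to\frac{2d}{d-1}\,\frac{c_{s+1}}{c_s}=\frac{2d}{d-1}\,\frac{(s+1/2)(s+\gamma)}{d-3/2}.$$

Summing over the $d$ zero coordinates gives $K$. ■

### A.4 Proof of Proposition 3.3

For the horseshoe, $h_\eta(v)=\tau/\{\pi\sqrt v(v+\tau^2)\}$. Let $m_\tau(z)$ be the marginal density of one standardized coordinate. By (A7) and the bound preceding it, $m_\tau(z)\le C/(1+z^2)$ for $\tau\le1$. Restricting $v/(1+z^2)$ to $[1,2]$ shows that $m_\tau(z)\ge c/(1+z^2)$ for $1\le\tau\le2$. The posterior odds of $\tau\le1$ against $1\le\tau\le2$ are therefore bounded, uniformly in $x$ and $\sigma$. Hence $P(\tau>1\mid x)\ge c$.

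For $\tau\ge1$, the conditional density of $v$ given $(z,\tau)$, divided by that given $(0,1)$, is nondecreasing in $v$. So $E(1-\kappa\mid z,\tau)\ge E(1-\kappa\mid0,1)=1/3$. This proves part (1).

For part (2), take $\sigma=1$ and fix $\epsilon$ with nonzero entries. With constants depending on $\epsilon$, (A8) and (A10) give

$$D_{[p]}\asymp\omega^{1-p}\Lambda^{1-p-\alpha_0},\qquad D_S\le C\omega^{1-p}\Lambda^{1/2-p-\alpha_0},$$

and $D_J\le C\omega^{-p}$ for every other $J$. Thus $P_{[p]}\to1$. Since $1-\kappa_p>1/2$ on $A_{[p]}$, we have $\liminf|\hat\theta_p|\ge|\epsilon_p|/2$. Fatou's lemma completes the proof. ■

### A.5 Proof of Theorem 3.4

For part (1), take $\sigma=1$ and choose a set $S$ of size $s$ containing the support. Lemma A.2 gives $|X_i-\hat\theta_i|\le Cr\ell_0^{(s-1)/d}$ on $S$, while $|\hat\theta_k|\le|\epsilon_k|$ outside $S$. The upper bound follows from (A12). For $s\ge2$, the lower bound follows from Theorem 3.2(2) with $\omega=(\log\Omega)^{(s-1)/d}$. For $s=1$, it follows because the risk at $\theta=0$ is a positive constant.

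For part (2), let $S$ be the support of $\theta$. Draw $\theta'_i$ uniformly from $[\theta_i,\theta_i+1]$ for $i\in S$, and $\theta'_k$ uniformly from $[1,2]$, independently. Set the other coordinates to zero. For $\sigma'\le1$, let $Q$ be the resulting mixture law of $X$. Its density is at most $(\sigma')^{-(d-1)}$.

The box $\{\|x-\theta\|_\infty\le2+2\sqrt p\}$ has $Q$-probability at least $3/4$. On this box the $N(\theta,I_p)$ density is at least a constant $c_0>0$. Markov's inequality therefore gives

$$Q(|\tilde\theta_k|>1/2)\le\frac14+\frac{4\delta}{c_0(\sigma')^{d-1}}.$$

Choose $(\sigma')^{d-1}=16\delta/c_0$, which is allowed when $\delta\le c_0/16$. The right side is then $1/2$. Since $\theta'_k\ge1$, the mixture average of $(\tilde\theta_k-\theta'_k)^2$ is at least $1/8$. Some $\theta'$ therefore has standardized risk at least $1/(8\sigma'^2)=c\delta^{-2/(d-1)}$. ■
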